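# Exemplar Selection in a Union of Dependent and Intersecting Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Exemplar selection replaces an unlabeled dataset by a few of its points from which the others can be reconstructed. For data in subspaces of dimensions $d_1,\dots,d_n$, You, Li, Robinson and Vidal showed that $\sum_\ell d_\ell$ exemplars, chosen by minimizing an $\ell_1$ cost or by farthest first search (FFS), span every subspace and give subspace-preserving representations. Their theorem requires independent subspaces. We remove this requirement in two ways. For arbitrary data, we replace independence by a finite separation condition and find its exact threshold for the cost minimizer. For uniformly sampled data of comparable dimensions, we prove that FFS needs only $(1+\varepsilon)\sum_\ell d_\ell$ exemplars, even when the subspaces intersect and the class sizes differ by exponential factors. The normalized affinity between subspaces may be of order $1/\sqrt{\log N}$, where $N$ is the number of points. We show that no selection rule improves this order for the regularized representation.

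## 1 Introduction

Large unlabeled datasets often contain many classes of very different sizes, each lying near a low-dimensional subspace. A useful summary must contain enough points to span even the rarest class. Uniform sampling does this poorly, because it spends most of its budget on the large classes.

You, Li, Robinson and Vidal [1] proposed to measure how well a set of exemplars represents a point by an $\ell_1$ reconstruction cost. Their FFS algorithm repeatedly selects the point of largest cost. Their main result [1, Theorems 1 and 2] concerns exact reconstruction and *independent* subspaces. It says that, for any budget $k\ge\bar k:=\sum_\ell d_\ell$, both the optimal exemplars and those of FFS span each subspace and represent each point using only its own class.

Independence allows at most $D/d$ subspaces of dimension $d$ in $\mathbb R^D$, and it forbids classes to share a direction. Without it, the exemplars of large classes can reconstruct a small class, which may then be overlooked. *This paper shows that the conclusions of [1] hold far beyond independence, with essentially the same number of exemplars.*

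### 1.1 Paper contributions

- **Arbitrary data.** We define a separation $\kappa$ that is infinite exactly for independent subspaces. The conclusion of [1] holds for the cost minimizer, with the same budget $\bar k$, whenever $\kappa>d_{\max}:=\max_\ell d_\ell$. This threshold is exact. With a larger budget, FFS succeeds whenever $\kappa>\sqrt{d_{\max}}$ (Theorem 1).

- **Intersecting subspaces.** Our main result, Theorem 2, treats fixed subspaces of dimension about $d$ with uniformly sampled points. FFS with a finite regularization parameter attains the conclusion of [1] after $(1+\varepsilon)\bar k$ steps, where $\bar k$ is a lower bound for every method. Two subspaces may share on the order of $d/\log N$ dimensions. For random subspaces, ambient dimension $O(d\log N)$ suffices in place of $nd$.

- **A matching obstruction.** Above the affinity allowed by Theorem 2, up to a constant factor, every comparably small spanning set of exemplars fails for the regularized representation (Theorem 3).

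### 1.2 Related work

**Subspace-preserving representations.** Comparing the cost of a vector in its own class with its cost in the other classes goes back to Elhamifar and Vidal [2]; see also Kaba et al. [3]. Soltanolkotabi and Candès [4] introduced the semi-random model and handled intersecting subspaces with the whole dataset as dictionary. We use their idea of rotation-invariant dual points. Matsushima and Brbić [5] gave semi-random guarantees for a different, randomized subsampling method. We know of no earlier guarantee for FFS or its objective without independence.

**Greedy selection.** Theorem 1 uses maximum-volume bases, as in [6], and a rank inequality of Milo [7], who applied it to polytope approximation. Huang and Tikhomirov [8], building on work of Sankar, analyzed partial pivoting on Gaussian matrices. From that line of work we take two ideas: spectral estimates that hold for all subsets, and the view of unselected points as samples conditioned on losing every comparison. Our inradius bound uses the small-ball and net scheme of [9], with the random rounding of [10]. Its main new ingredient is a change of measure showing that FFS cannot concentrate its choices in a thin slab.

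## 2 Self-Representation Based Exemplar Selection

Let $\mathcal X=\{x_1,\dots,x_N\}\subset\mathbb R^D$ consist of unit vectors. It is partitioned into $n\ge2$ classes $\mathcal X_\ell$ of sizes $N_\ell$, and $\mathcal X_\ell$ spans a subspace $\mathcal S_\ell$ of dimension $d_\ell$. We identify a finite set with the matrix having its points as columns. Unmarked norms are Euclidean or operator norms.

### 2.1 The cost and its dual

For $1<\lambda<\infty$, the costs introduced in [1] are

$$f_\lambda(x,E)=\min_{\mathbf c}\ \|\mathbf c\|_1+\tfrac\lambda2\|x-E\mathbf c\|^2,\tag{1}$$

$$f_\infty(x,E)=\min\{\|\mathbf c\|_1: x=E\mathbf c\},\tag{2}$$

where an infeasible problem has value $\infty$. Both decrease as $E$ grows. The selection model is

$$\min_{\mathcal X_0\subseteq\mathcal X,\ |\mathcal X_0|\le k}F_\lambda(\mathcal X_0),\qquad F_\lambda(\mathcal X_0)=\max_j f_\lambda(x_j,\mathcal X_0).\tag{3}$$

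A solution for $x_j$ is *subspace-preserving* if it is supported on the class of $x_j$. We give a name to the conclusion of the main theorem of [1].

**Definition 1 (Faithful exemplars).** A set $\mathcal X_0\subseteq\mathcal X$ is *faithful* if it contains $d_\ell$ linearly independent points of each class and, for every $x_j$, problem (2) with $E=\mathcal X_0$ is feasible and has only subspace-preserving solutions.

For $1<\lambda\le\infty$, convex duality gives

$$f_\lambda(x,E)=\sup\Big\{\langle\nu,x\rangle-\tfrac1{2\lambda}\|\nu\|^2:\ \|E^\top\nu\|_\infty\le1\Big\}.\tag{4}$$

When this is finite, the *dual point* $\nu_\lambda(x,E)$ is the maximizer of least norm. It is a subgradient of $f_\lambda(\cdot,E)$ at $x$. Its inner product with the $i$-th column of $E$ is $\operatorname{sign}(\mathbf c_i)$ whenever a solution has $\mathbf c_i\neq0$. For unit $x$ it is nonzero. For finite $\lambda$ it equals $\lambda(x-E\mathbf c)$ for every solution $\mathbf c$, and it has norm at most $\lambda\|x\|$.

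For $E$ in a subspace $\mathcal S$, let
$$r(E)=\min_{u\in\mathcal S,\ \|u\|=1}\|E^\top u\|_\infty$$
be the inradius of $\operatorname{conv}(\pm E)$ in $\mathcal S$. The dual points of a unit vector $x\in\mathcal S$ lie in $\mathcal S$. Hence, when $r(E)>0$,

$$f_\lambda(x,E)\le\|\nu_\lambda(x,E)\|\le1/r(E).\tag{5}$$

**Lemma 1.** Let $E\subseteq E'$, and suppose that $|\langle\nu_\lambda(x,E),y\rangle|<1$ for all $y\in E'\setminus E$. Then $f_\lambda(x,E')=f_\lambda(x,E)$, and every solution for $E'$ is supported on $E$.

*Proof.* The dual point remains feasible for $E'$, so the value does not decrease. It cannot increase either. The dual point therefore remains optimal, and complementary slackness gives the claim about the support. ∎

### 2.2 The Farthest First Search algorithm

FFS starts from an index chosen independently of the data, which we relabel as $1$. It then repeatedly adds the unselected point of largest cost $f_\lambda$ with respect to the current exemplars. We break ties by smallest index. All points have the same cost with respect to the empty set, so the first step also follows this rule. We write $\mathcal X_0^{(k)}$ for the output after $k\le N$ steps.

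## 3 Theoretical Analysis

Section 3.1 treats arbitrary data. Section 3.2 studies FFS on random points of one subspace, and Section 3.3 uses those estimates to prove the main theorem. Section 3.4 gives the converse.

### 3.1 Exemplars from dependent subspaces

In this subsection $\lambda=\infty$.

**Definition 2 (Separation).**
$$\kappa=\min_\ell\ \inf_{0\ne z\in\mathcal S_\ell}\frac{f_\infty(z,\mathcal X\setminus\mathcal X_\ell)}{f_\infty(z,\mathcal X_\ell)}.$$

Thus $\kappa=\infty$ if and only if the subspaces are independent. If all principal angles between different subspaces have cosine at most $\mu$, then the numerator is at least $\|z\|/\mu$. In that case $\kappa\ge\min_\ell r(\mathcal X_\ell)/\mu$, whatever the number of subspaces.

**Lemma 2.** If $F:=F_\infty(\mathcal X_0)<\kappa$, then $\mathcal X_0$ is faithful.

*Proof.* Fix $\ell$ and let $E=\mathcal X_0\cap\mathcal X_\ell$. Split a representation of $x\in\mathcal X_\ell$ over $\mathcal X_0$ as $x=z+z'$. Here $z$ uses $E$, with coefficient norm $a$, and $z'$ uses the other classes, with coefficient norm $b$. Since $z'\in\mathcal S_\ell$,

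$$f_\infty(z',\mathcal X_\ell)\le b/\kappa.\tag{6}$$

For $0\ne u\in\mathcal S_\ell$, put $h=\|\mathcal X_\ell^\top u\|_\infty>0$ and $h_0=\|E^\top u\|_\infty$. Apply (6) to an optimal representation of a point attaining $h$. This gives
$$h\le ah_0+bh/\kappa\le F\max(h_0,h/\kappa).$$
As $F<\kappa$, we get $h\le Fh_0$. Hence $E$ spans $\mathcal S_\ell$, and (4) gives $f_\infty(\cdot,E)\le Ff_\infty(\cdot,\mathcal X_\ell)$ on $\mathcal S_\ell$.

In any representation with $b>0$, we can therefore rewrite $z'$ over $E$ at cost at most $Fb/\kappa<b$. Such a representation is not optimal. ∎

We also use Milo's inequality [7, Eq. (3), with $C=1$]. Suppose a real $m\times m$ matrix has unit diagonal, all entries at most $1$ in absolute value, and entries above the diagonal at most $\tau\in(0,1)$ in absolute value. Then, for every $\sigma>0$,

$$m\log(1+\sigma)\le\operatorname{rank}\cdot\big(m\tau^2\sigma+2\log(1/\tau)\big).\tag{7}$$

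**Theorem 1.** Let $\lambda=\infty$.

1. If $\kappa>d_{\max}$ and $k\ge\bar k$, every solution of (3) is faithful. For every $d\ge2$, this fails for some dataset with $\kappa=d_{\max}=d$ and $k=\bar k$.
2. If $\xi:=\kappa^2/d_{\max}\in(1,\infty)$, then $\mathcal X_0^{(k)}$ and all solutions of (3) are faithful whenever
$$k\ge\Big(1+\frac{2\log\kappa}{\log\xi-1+1/\xi}\Big)\bar k.$$
If $\kappa=\infty$, then $k\ge\bar k$ suffices.

*Proof.* For part 1, choose a basis of maximum volume from each class. By Cramer's rule, every point of that class has coefficients in $[-1,1]$. The optimum of (3) is thus at most $d_{\max}$, and Lemma 2 applies.

For the example, let $v_0,\dots,v_d$ be the unit vertices of a regular simplex in $\mathbb R^d$. Let $w_1,\dots,w_d$ be those of a regular simplex in an orthogonal copy of $\mathbb R^{d-1}$. The $v_i$ form one class, and each $y_i=v_0/d+\sqrt{1-d^{-2}}\,w_i$ forms its own class. The linear relations among these points are exactly
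$$a\sum_{i\ge1}v_i+(a-b)v_0+b\sum_i y_i=0.$$
Setting any one coefficient to $1$ and minimizing the absolute sum of the rest shows that each point has cost exactly $d$ with respect to all the others. The span of the $y_i$ meets $\mathbb R^d$ in the line through $v_0=\sum_i y_i$, and the $y_i$ are independent. Hence $\kappa=d$.

Here $\bar k=N-1$, so every admissible set omits a point and has cost at least $d$. Thus $\mathcal X\setminus\{y_1\}$ solves (3), and it misses a class.

For part 2, let $z_t$ be the $t$-th exemplar, and let $\phi_t=F_\infty(\mathcal X_0^{(t-1)})$ be its cost when selected. The sequence $\phi_t$ is nonincreasing. At most $\bar k$ steps have $\phi_t=\infty$, because each of them increases the rank. With Lemma 2, this settles the case $\kappa=\infty$.

Now consider the $m$ steps with $\kappa\le\phi_t<\infty$ that select from class $\ell$. Indexed by these steps, form the matrix
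$$a_{st}=\big\langle z_s,\nu_\infty(z_t,\mathcal X_0^{(t-1)})\big\rangle/\phi_t .$$
Its rank is at most $d_\ell$. By (4), it satisfies the hypotheses of (7) with $\tau=1/\kappa$. Taking $\sigma=\xi-1$ gives
$$m(\log\xi-1+1/\xi)\le2d_\ell\log\kappa.$$
Summing over the classes shows that $F_\infty(\mathcal X_0^{(k)})<\kappa$. The same bound holds for solutions of (3), and Lemma 2 finishes the proof. ∎

In particular, FFS needs $O(\bar k\log(2d_{\max}))$ exemplars when $\kappa\ge2\sqrt{d_{\max}}$. It needs $O_\beta(\bar k)$ when $\kappa\ge2d_{\max}^{1/2+\beta}$ for some $\beta>0$. However, $\kappa>1$ still excludes intersections. To allow them, we turn to random data.

### 3.2 Exemplars from a single subspace

Let $\gamma$ be the uniform measure on $\mathbb S^{d-1}$. Run FFS with finite $\lambda$ on $M$ independent samples from $\gamma$, and let $E_t=(z_1,\dots,z_t)$ be the first $t$ exemplars.

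We call an event *overwhelming* if there is $c>0$ such that it has probability at least $1-e^{-cd}$ whenever $2\le M\le e^{cd}$. The constant $c$ may depend on the fixed parameters of the statement, but not on $\lambda$. By shrinking $c$, we may always assume that $d$ is large.

We use the following standard facts [11, 12].

- *Concentration.* A 1-Lipschitz function of a sample from $\gamma$, or of an array of independent $\mathcal N(0,1/d)$ variables, deviates from its mean by more than $t$ with probability at most $2e^{-dt^2/4}$. Its variance is $O(1/d)$.
- *Small caps.* The unit vectors within distance $t<1$ of a given line through the origin have measure at most $t^{d-1}$.
- *Maurey's lemma.* If $w_1,\dots,w_m$ have norm at most $b$, then for each integer $s\ge1$ the set $\{\sum_i\mathbf c_iw_i:\|\mathbf c\|_1\le a\}$ is covered by $\binom{2m+s}{s}$ balls of radius $ab/\sqrt s$.

**Lemma 3.** Let $t<M$, and measurably assign a set $\mathcal B(E)\subseteq\mathbb S^{d-1}$ to each $t$-tuple $E$. The probability that $\gamma(\mathcal B(E_t))\le p$ and some unselected point lies in $\mathcal B(E_t)$ is at most $Mp$.

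*Proof.* If $x_j$ is unselected after $t$ steps, deleting it does not change $E_t$. The run without $x_j$ is independent of $x_j$. Sum over $j$. ∎

The next lemma shows that costs remain large until there are more than $d$ exemplars.

**Lemma 4.** For every $A\ge1$ there are $L,\delta_0>0$ with the following property. Fix $\delta\in(0,\delta_0]$, and suppose that $m=\lfloor(1+\delta)d\rfloor<M$ and $\lambda\ge L\sqrt d$. With overwhelming probability, every unselected point $x$ has $f_\lambda(x,E_m)>A\sqrt d$.

*Proof.* We choose $\eta=\eta(A)\in(0,1)$ below and set $\delta_0=\eta/100$. Write the samples as $x_j=g_j/\|g_j\|$ with $g_j\sim\mathcal N(0,I/d)$. With overwhelming probability, all $\|g_j\|\ge1/2$.

*Step 1: a contraction that shrinks all exemplars.* Let $G$ consist of a fixed set of $m$ of the $g_j$, and put
$$B=\eta^2(GG^\top+\eta^2I)^{-1}.$$
Then $\|B\|_F^2$ and $\|BG\|_F^2$ are the sums, over the singular values $\sigma$ of $G$, of
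$$\frac{\eta^4}{(\sigma^2+\eta^2)^2}\qquad\text{and}\qquad\frac{\eta^4\sigma^2}{(\sigma^2+\eta^2)^2}.$$

For a square matrix, the limiting density of singular values is $\sqrt{4-\sigma^2}/\pi$ on $[0,2]$ [13]. The integrals of the two functions against it are at least $\sqrt3\,\eta/(4\pi)$ and at most $\eta^3/2$, respectively. By interlacing, the extra columns change the empirical distribution function by at most $\delta$. The two functions have total variations $1$ and $\eta^2/2$. So, for large $d$,
$$\mathbb E\|B\|_F^2\ge\eta d/8,\qquad\mathbb E\|BG\|_F^2\le\eta^3d.$$

The derivatives of $B$ and $BG$ in a direction $\dot G$ are
$$-\eta^{-2}\big(B\dot G(BG)^\top+BG\dot G^\top B\big)\quad\text{and}\quad B\dot G(I-\eta^{-2}G^\top BG)-\eta^{-2}BG\dot G^\top BG.$$
We have $\|B\|\le1$, $\|BG\|\le\eta/2$ and $0\preceq\eta^{-2}G^\top BG\preceq I$. The two maps are therefore $1/\eta$-Lipschitz and $2$-Lipschitz in Frobenius norm.

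Let $q=\lceil\eta d/32\rceil$. By exchangeability, each set $J$ of $q$ columns has $\mathbb E\|BG_J\|_F^2\le\eta^3q$. By concentration,
$$\|B\|_F^2\ge\eta d/16,\qquad\|BG_J\|_F\le2\eta^{3/2}\sqrt q,$$
except with probability $e^{-c_\eta d^2}$. There are at most $(2M)^{2d}$ choices of $G$ and $J$, so these bounds hold for all choices with overwhelming probability.

It follows that fewer than $q$ columns of $G$ have $\|Bg_j\|>2\eta^{3/2}$. Let $T$ be $B$ followed by the orthogonal projection that annihilates the span of those vectors $Bg_j$. We have shown that every set $E$ of $m$ samples admits a matrix $T$ with

$$\|T\|\le1,\qquad\|T\|_F^2\ge\eta d/32,\qquad\|Tz\|\le4\eta^{3/2}\quad(z\in E).\tag{8}$$

*Step 2: few points are cheap.* Fix $E$ and $T$ satisfying (8). If $f_\lambda(x,E)\le A\sqrt d$, then a solution has $\|\mathbf c\|_1\le A\sqrt d$ and $\|x-E\mathbf c\|^2\le2A/L$. Apply Maurey's lemma with $s=\lceil\eta^{3/2}d\rceil$. It places $Tx$ within $4A\eta^{3/4}+\sqrt{2A/L}$ of one of at most $\exp(C\eta^{3/2}\log(e/\eta)\,d)$ centers, where $C$ is absolute.

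For each center $v$, the function $\|Tx-v\|$ is 1-Lipschitz and has second moment at least $\eta/32$ under $\gamma$. Hence, for large $d$,
$$\gamma\{x:\|Tx-v\|\le\sqrt\eta/10\}\le e^{-c_1\eta d}$$
with $c_1$ absolute.

Choose $\eta$ so that $4A\eta^{3/4}\le\sqrt\eta/20$ and $C\eta^{1/2}\log(e/\eta)\le c_1/2$. Take $L=800A/\eta$. Then
$$\gamma\{x:f_\lambda(x,E)\le A\sqrt d\}\le e^{-c_1\eta d/2}.$$
This applies to $E=E_m$, and Lemma 3 completes the proof. ∎

We next bound the inradius from below. This cannot be done for all subsets at once, since a large sample has many points in a very thin slab
$$\Sigma(u,w)=\{x\in\mathbb S^{d-1}:|\langle u,x\rangle|\le w/\sqrt d\},\qquad\|u\|=1.$$
We must show that FFS does not favor these points. The geometric input, proved in the Appendix, is that a union of large caps cannot concentrate in a slab.

**Lemma 5.** For each $\theta\in(0,\pi/2)$ there is $C_\theta\ge1$ such that the following holds for all large $d$. Let $Z\subseteq\mathbb S^{d-1}$ be closed, and let $\angle(x,Z)$ be the angular distance to $Z$. For every unit $u$ and every $w\in(0,1]$,
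$$\gamma\big(\{\angle(x,Z)\le\theta\}\cap\Sigma(u,w)\big)\le C_\theta\,w\,\gamma\{\angle(x,Z)<\theta\}.$$

**Lemma 6.** For every $\delta\in(0,1]$ there is $\rho=\rho(\delta)\in(0,1)$ with the following property. If $m=\lfloor(1+\delta)d\rfloor\le M$ and $\lambda\ge320\sqrt d/\delta$, then $r(E_m)\ge\rho/\sqrt d$ with overwhelming probability.

*Proof.* Put $a=\lfloor\delta d/4\rfloor$, $\eta=\delta/80$ and $\theta=\eta/40$. The constants $c',c''>0$ below depend only on $\delta$.

*Step 1: the first $a$ exemplars reduce most residuals.* By concentration and Lemma 3, with overwhelming probability each of $z_1,\dots,z_a$ has distance at least $1/2$ from the span of its predecessors. Assume this from now on.

Then $E_a^\top E_a$ has trace $a$ and determinant at least $4^{-a}$. Any $j$ of its eigenvalues have product at most $(a/j)^j\le2^a$. So at least $a/2$ eigenvalues are at least $1/64$.

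Let $W$ be the corresponding left singular space of $E_a$, so that $\dim W\ge\delta d/10$. For every unit $x$, the projection $P_Wx$ equals $E_a\mathbf c$ with $\|\mathbf c\|_1\le8\sqrt a\le4\sqrt d$. Outside a set of measure $e^{-c'd}$, we also have $\|P_Wx\|^2\ge\delta/20$. For such $x$ and any $E\supseteq E_a$, the residual $\mathbf e=\nu_\lambda(x,E)/\lambda$ satisfies
$$\|\mathbf e\|^2\le\frac2\lambda f_\lambda(x,E_a)\le\frac{8\sqrt d}\lambda+1-\frac\delta{20}\le1-\frac\delta{40}.$$
Thus $\|\mathbf e\|\le1-\eta$.

*Step 2: most points make an angle at least $\theta$ with their dual point.* Fix $E\supseteq E_a$ with $|E|\le m$. Suppose that $\|\mathbf e\|\le1-\eta$ and that $\hat{\mathbf e}=\mathbf e/\|\mathbf e\|$ makes an angle less than $\theta$ with $x$.

Let $V$ be the span of the exemplars used by a solution $\mathbf c$. Since $x-\mathbf e\in V$,
$$\|P_{V^\perp}\hat{\mathbf e}\|\le\theta+\|P_{V^\perp}x\|\le\theta+(1-\eta)\|P_{V^\perp}\hat{\mathbf e}\|.$$
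Hence $\|x-P_V\hat{\mathbf e}\|\le\theta+\theta/\eta\le1/20$.

The sign pattern of $\mathbf c$ determines $V$ and, by the optimality conditions, also $P_V\mathbf e$. So $x$ lies within $1/20$ of one of $3^m$ lines determined by $E$. Altogether,

$$\gamma\{x:\angle(x,\nu_\lambda(x,E))<\theta\}\le e^{-c'd}+3^{2d}\,20^{-(d-1)}.\tag{9}$$

*Step 3: the law of a run.* Consider a fixed number of FFS steps, started from a fixed exemplar set and applied to a pool of independent points. A *history* $H=(j_t,z_t)_t$ lists the selected indices and points. Call it consistent if FFS produces it when the pool contains only these points.

For an index $j$ outside $H$, let $U_j(H)$ be the set of positions at which $x_j$ would displace some $z_t$. That is, at step $t$ it has larger cost than $z_t$, or equal cost and $j<j_t$. The run produces a consistent $H$ exactly when $x_{j_t}=z_t$ for all $t$ and $x_j\notin U_j(H)$ for all other $j$.

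Let $h\ge0$ satisfy $\int h\,d\gamma\le1$. Suppose each pool point has density $h$ and is absent with the remaining probability. With respect to counting measure on indices and $\gamma$ on points, consistent histories then have density

$$\pi_h(H)=\prod_th(z_t)\prod_{j\notin H}\Big(1-\int_{U_j(H)}h\,d\gamma\Big),\qquad\text{with}\quad\int\pi_h\le1.\tag{10}$$

The actual law is $\pi_1$.

Apply this to the history $H_0$ of the first $a$ steps. Since $1-t/2\ge\sqrt{1-t}$ on $[0,1]$, we have $\pi_{1/2}\ge2^{-a}\sqrt{\pi_1}$. Therefore
$$\mathbb P\{\pi_1(H_0)<e^{-4d}\}\le e^{-2d}\int\sqrt{\pi_1}\le2^ae^{-2d}\le e^{-d}.$$

Fix $H_0$ satisfying Step 1 and $\pi_1(H_0)\ge e^{-4d}$. Given $H_0$, the unselected points are independent uniform points conditioned on an event of probability $\pi_1(H_0)$. Their conditional law is thus at most $e^{4d}\,\mathbb P'$, where under $\mathbb P'$ the run continues from $E_a$ with a fresh uniform pool. It suffices to prove

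$$\mathbb P'\{r(E_m)<\rho/\sqrt d\}\le e^{-5d}.\tag{11}$$

*Step 4: the probability of selecting many points in one slab.* Fix a history $H$ of steps $a+1,\dots,m$ and a set $U=U_j(H)$. Suppose $x\in U$ displaces $z_t$, and put $\nu=\nu_\lambda(x,E_{t-1})$. Because $\nu$ is a subgradient, $U$ contains the open cap
$$\{x':\langle\nu,x'\rangle>\langle\nu,x\rangle\}.$$
This cap has angular radius $\angle(x,\nu)$ and has $x$ on its boundary.

Let $Z$ be the closed set of centers of open caps of radius $\theta$ contained in $U$. If $\angle(x,\nu)\ge\theta$, then $\angle(x,Z)\le\theta$. By (9), summed over the steps, the remaining points of $U$ have measure at most $\beta:=e^{-c''d}$.

Fix a slab $\Sigma=\Sigma(u,w)$ with $p:=C_\theta w\le1$. Lemma 5 gives
$$\gamma(U\cap\Sigma)\le p\,\gamma(U)+\beta.$$
Take $h=\frac14(1+\mathbf 1_\Sigma/p)$. Since $\gamma(\Sigma)\le w$, we have $\int h\,d\gamma\le1/2$. Moreover,
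$$1-\int_Uh\,d\gamma\ \ge\ 1-\frac{\gamma(U)}2-\frac\beta{4p}\ \ge\ (1-\gamma(U))\Big(1-\frac\beta{2p}\Big).$$
Here we use that $w$ will depend only on $\delta$, so we may assume $M\beta\le p$.

Consequently $\pi_h\ge\frac12\pi_1\prod_{t>a}h(z_t)$, and (10) gives $\mathbb E'\prod_{t>a}h(z_t)\le2$. By Markov's inequality,

$$\mathbb P'\{\Sigma\text{ contains at least }(1+\delta/3)d\text{ of }z_{a+1},\dots,z_m\}\le2\cdot16^d\,p^{(1+\delta/3)d}.\tag{12}$$

*Step 5: a net of slabs.* Suppose $r(E_m)<\rho/\sqrt d$, with $\rho\le1/2$. Then some unit $u$ has $|\langle u,z_t\rangle|\le\rho/\sqrt d$ for all $t\le m$.

Round the coordinates of $u$, independently and without bias, to adjacent multiples of $\rho/\sqrt d$. The result $v$ has $\|v-u\|\le\rho$, and the mean of each $\langle v,z_t\rangle^2$ is at most $5\rho^2/(4d)$. For some outcome, $\hat v=v/\|v\|$ therefore satisfies $\sum_t\langle\hat v,z_t\rangle^2\le10\rho^2$.

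Set $w=\rho\sqrt{40/\delta}$. At most $\delta d/4$ exemplars lie outside $\Sigma(\hat v,w)$. This slab thus contains at least $m-a-\delta d/4\ge(1+\delta/3)d$ of $z_{a+1},\dots,z_m$.

By a volume comparison, at most $(13/\rho)^d$ lattice points have norm at most $2$. So (12) bounds the probability in (11) by
$$2\,(208/\rho)^d\big(C_\theta\rho\sqrt{40/\delta}\big)^{(1+\delta/3)d}.$$
The total exponent of $\rho$ is $\delta d/3$. A sufficiently small $\rho(\delta)$ therefore gives both $p\le1$ and (11). ∎

### 3.3 Exemplars from intersecting subspaces

We now return to several classes, in the model of [4].

**Assumption 1 (Semi-random model).** The subspaces and the class of each index are fixed. The points are independent, and those of class $\ell$ are uniform on the unit sphere of $\mathcal S_\ell$.

Let $d=\min_\ell d_\ell$, let $P_\ell$ be the orthogonal projection onto $\mathcal S_\ell$, and put
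$$\Delta=\frac1d\max_{\ell\ne\ell'}\Big(\|P_\ell P_{\ell'}\|_F\sqrt{\log N}+\|P_\ell P_{\ell'}\|\log N\Big).$$

**Theorem 2.** There is an absolute constant $c_0>0$ such that, for every $\varepsilon\in(0,1]$ and $R\ge1$, there are $L,c>0$ with the following property. Under Assumption 1, suppose that $d_\ell\le Rd$ and $N_\ell\ge(1+\varepsilon)d_\ell$ for all $\ell$, and that $N\le e^{cd}$. Run FFS with a finite $\lambda$ satisfying

$$\lambda\ge L\sqrt d,\qquad\lambda\Delta\le c_0.\tag{13}$$

Then, with probability at least $1-1/N$, the following hold simultaneously.

1. For every $k$ and every $x_j$, all solutions of (1) with $E=\mathcal X_0^{(k)}$ are subspace-preserving.
2. For every $k\ge(1+\varepsilon)\bar k$, these solutions are nonzero, and the exemplars of each class have inradius at least $c/\sqrt d$ in their subspace.
3. For every $k\ge(1+\varepsilon)\bar k$, the set $\mathcal X_0^{(k)}$ is faithful.

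*Proof.* For the analysis only, run FFS separately on each class. Let $E_{\ell,t}$ be the first $t$ points selected from $\mathcal X_\ell$.

*Step 1: dual certificates.* For $x\in\mathcal X_\ell$, consider the dual points $\nu_\lambda(x,E_{\ell,t})$ for $0\le t\le N_\ell$, and $\nu_\infty(x,E_{\ell,t})$ for $d_\ell\le t\le N_\ell$. The latter exist almost surely.

Each such $\nu$ is a function of $\mathcal X_\ell$ that commutes with orthogonal transformations of $\mathcal S_\ell$. Its direction $\hat\nu$ is therefore uniform in $\mathcal S_\ell$. It is also independent of any $y\in\mathcal X_{\ell'}$ with $\ell'\ne\ell$. By concentration, each of the bounds
$$\|P_{\ell'}\hat\nu\|\le\frac{\|P_\ell P_{\ell'}\|_F+C\|P_\ell P_{\ell'}\|\sqrt{\log N}}{\sqrt d},\qquad|\langle\hat\nu,y\rangle|\le C\|P_{\ell'}\hat\nu\|\sqrt{\frac{\log N}d}$$
fails with probability at most $N^{-8}$, for an absolute $C\ge1$.

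There are at most $2N^3$ pairs $(\nu,y)$. Set $c_0=1/(2C^2)$. With probability at least $1-4N^{-5}$, all pairs satisfy

$$|\langle\nu,y\rangle|\le C^2\Delta\|\nu\|\le\frac{\|\nu\|}{2\lambda}.\tag{14}$$

*Step 2: FFS interleaves the separate runs.* We claim that, for each $k$, there are $t_\ell$ with $\mathcal X_0^{(k)}=\bigcup_\ell E_{\ell,t_\ell}$. This is true for $k=0$.

Suppose it holds for $k$. Since $\|\nu_\lambda\|\le\lambda$, (14) and Lemma 1 give
$$f_\lambda(x,\mathcal X_0^{(k)})=f_\lambda(x,E_{\ell,t_\ell})\qquad(x\in\mathcal X_\ell),$$
and all solutions are subspace-preserving. The next exemplar is then the first maximizer of the separate cost within its own class. So it is the next point of that class's run. This proves the claim and part 1.

*Step 3: every class receives enough exemplars.* Let $A=\sqrt R/\rho(\varepsilon)$ and $\delta=\min(\delta_0(A),\varepsilon/2)$. Put
$$m_\ell=\lfloor(1+\varepsilon)d_\ell\rfloor,\qquad m'_\ell=\lfloor(1+\delta)d_\ell\rfloor<N_\ell.$$
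For $L$ large, Lemma 6 applies to each class with both $\varepsilon$ and $\delta$, and Lemma 4 applies with $A$ and $\delta$. They give

$$r(E_{\ell,m_\ell})\ge\frac1{A\sqrt d},\qquad r(E_{\ell,m'_\ell})\ge\frac{\rho(\delta)}{\sqrt{Rd}},\qquad f_\lambda(x,E_{\ell,m'_\ell})>A\sqrt d\tag{15}$$

for all $x\in\mathcal X_\ell\setminus E_{\ell,m'_\ell}$. The total failure probability of (14) and (15) is at most $4N^{-5}+3ne^{-c'd}$, where $c'=c'(\varepsilon,R)>0$. This is at most $1/N$ if $c$ is small.

Let $k\ge(1+\varepsilon)\bar k\ge\sum_\ell m_\ell$, and suppose that $t_\ell<m'_\ell$ for some $\ell$. Then another class $\ell'$ has $t_{\ell'}>m_{\ell'}$. When that class received exemplar number $m_{\ell'}+1$, the selected point had cost at most $A\sqrt d$, by (5) and (15). At the same step, an unselected point of class $\ell$ had cost greater than $A\sqrt d$. This contradicts the selection rule.

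Hence $t_\ell\ge m'_\ell$ for all $\ell$, and (15) gives the inradius bound.

*Step 4: exact representations.* Enlarge $L$ so that $L\ge4\sqrt R/\rho(\delta)$. By (5), every $x\in\mathcal X_\ell$ has
$$f_\lambda(x,E_{\ell,t_\ell})\le\lambda/4,\qquad\|\nu_\infty(x,E_{\ell,t_\ell})\|\le\lambda/4.$$
The zero vector has objective value $\lambda/2$ in (1), so the first bound completes part 2.

The positive inradius shows that $E_{\ell,t_\ell}$ spans $\mathcal S_\ell$. The second bound, (14) and Lemma 1 show that every solution of (2) over $\mathcal X_0^{(k)}$ is supported on $E_{\ell,t_\ell}$. This proves part 3. ∎

To interpret (13), take equal dimensions and $\lambda=L\sqrt d$. Let $\alpha=\max_{\ell\ne\ell'}\|P_\ell P_{\ell'}\|_F/\sqrt d\in[0,1]$ be the normalized affinity. Then (13) holds if, for a small $c'=c'(\varepsilon)$,

$$\alpha\le\frac{c'}{\sqrt{\log N}},\qquad\log N\le c'\sqrt d.\tag{16}$$

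Up to constants, this bound on $\alpha$ is no more restrictive than that of [4, Theorem 2.8], where all the data serve as the dictionary. Two subspaces that share $s$ dimensions and are otherwise orthogonal have $\alpha=\sqrt{s/d}$, so $s$ may be of order $d/\log N$.

For independently drawn uniformly random subspaces, all $\|P_\ell P_{\ell'}\|$ are $O(\sqrt{d/D})$ with high probability. In that case $D\ge C(\varepsilon)\,d\log N$ suffices throughout the range $N\le e^{cd}$.

### 3.4 Effect of the affinity between subspaces

For problem (1), the order $1/\sqrt{\log N}$ in (16) cannot be improved by choosing the exemplars differently, even with access to the labels.

**Theorem 3.** There is an absolute constant $C$ with the following property. Under Assumption 1, take two subspaces of dimension $d$, with $d^2$ points each, whose principal angles all have cosine $\alpha\ge C/\sqrt{\log N}$. Fix $\lambda\in[\sqrt d,d^{3/4}]$. With probability tending to one as $d\to\infty$, every set $\mathcal X_0$ of at most $2\bar k=4d$ points that contains $d$ points of $\mathcal X_2$ leaves some point of $\mathcal X_1$ without a subspace-preserving solution of (1).

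*Proof.* Fix the indices of $E=\mathcal X_0\cap\mathcal X_1$ and condition on these points. We bound the failure probability for this choice, and then take a union bound over the $e^{O(d\log d)}$ choices.

By Maurey's lemma with $s=d$, a unit $x\in\mathcal S_1$ with $f_\lambda(x,E)\le b\sqrt d$ lies within $b+\sqrt{2b}$ of one of $2^{9d}$ points. For a small absolute $b>0$, these $x$ have measure at most $e^{-d}$.

Let $q=\lfloor d^{1/4}\rfloor$, and let $V\subseteq\mathcal S_1$ be a fixed subspace of dimension at most $q$. By concentration, $\|P_Vx\|\le d^{-1/3}$ outside a set of measure $e^{-\Omega(d^{1/3})}$. For $x$ outside both exceptional sets, $\nu=\nu_\lambda(x,E)$ satisfies
$$b\sqrt d\le\langle\nu,x\rangle\le\operatorname{dist}(\nu,V)+\lambda d^{-1/3}.$$
Hence $\operatorname{dist}(\nu,V)\ge b\sqrt d/2$ for large $d$.

Take $q$ disjoint blocks of $d$ points from $\mathcal X_1\setminus E$, and choose one point from each block in turn. Except with probability $e^{-\Omega(d^{4/3})}$, we obtain dual points $\nu_1,\dots,\nu_q$, each at distance at least $b\sqrt d/2$ from the span of its predecessors.

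Suppose the chosen points have subspace-preserving solutions over $\mathcal X_0$. These also solve (1) over $E$ and have the same residuals. Thus $|\langle\nu_i,y\rangle|\le1$ for all $i$ and all $y\in\mathcal X_0\cap\mathcal X_2$.

For $y\in\mathcal X_2$, write $P_1y=\alpha g/\|g\|$, with $g\sim\mathcal N(0,I/d)$ in $\mathcal S_1$. On a single event of probability $1-o(1)$, all these vectors have $\|g\|\le2$. At least $d$ of them must then satisfy $|\langle\nu_i,g\rangle|\le2/\alpha$ for every $i$.

Given the preceding inner products, $\langle\nu_i,g\rangle$ is Gaussian with standard deviation at least $b/2$. For large $C$, a given $g$ therefore meets all the constraints with probability at most
$$\mathbb P\{|\mathcal N(0,1)|\le4/(b\alpha)\}^q\le(1-d^{-1/8})^q\le e^{-d^{1/9}}.$$
The probability that $d$ of them do so is at most $N^de^{-d^{10/9}}$. This bound and $e^{-\Omega(d^{4/3})}$ both survive the union bound over $E$. ∎

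## 4 Applications to Subspace Clustering and Classification

Two uses of the exemplars are described in [1, Algorithms 3 and 4]. The clustering method connects two points only if their coefficient vectors have positive inner product. The classifier labels the exemplars and assigns each remaining point to the class whose coefficients leave the smallest residual. The guarantees for both extend to our settings.

**Theorem 4.** Suppose that Theorem 1(2) applies and the coefficients solve (2). Alternatively, suppose that the event of Theorem 2 holds, $k\ge(1+\varepsilon)\bar k$, and the coefficients solve (1) or (2). Then the clustering graph has no edge between different classes, and the classifier labels every point correctly.

*Proof.* The coefficient vectors are nonzero, and those of different classes have disjoint supports. This gives the first claim.

The residual of every wrong class has norm $1$. The residual of the correct class is $0$ for (2). For (1), its squared norm is at most $2f_\lambda/\lambda\le1/2$. ∎

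## 5 Conclusion

The exemplar selection guarantee of [1] does not require independent subspaces. For arbitrary data, finite separation suffices, and $\kappa>d_{\max}$ is the exact condition on $\kappa$ for optimal exemplars at the minimal budget. For semi-random data, FFS handles intersecting and severely imbalanced classes with a budget within a factor $1+\varepsilon$ of the minimum.

All our results concern noiseless data, and the constants in Theorem 2 are not optimized. That theorem selects with finite $\lambda$, although it also guarantees the exact representations (2). We leave open whether it holds for selection with $\lambda=\infty$ or for minimizers of (3).

## Appendix: Unions of Spherical Caps

*Proof of Lemma 5.* Assume that $Z$ is nonempty, and put $V(\theta)=\gamma\{\angle(x,Z)<\theta\}$. We first show, by the Bishop–Gromov comparison argument, that

$$V(\theta')\le(\theta'/\theta)^{d-1}V(\theta)\qquad(\theta\le\theta'\le\pi).\tag{17}$$

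If $Z$ is finite, each Voronoi cell is geodesically star-shaped about its center. Integrate over the cell in polar coordinates. On each ray, use
$$\int_0^{\tau t}\sin^{d-2}\varphi\,d\varphi\le\tau^{d-1}\int_0^t\sin^{d-2}\varphi\,d\varphi\qquad(\tau\ge1,\ \tau t\le\pi),$$
which follows from $\sin(\tau\varphi)\le\tau\sin\varphi$. This gives (17). For general $Z$, exhaust a countable dense subset by finite sets.

Next write $x=su+\sqrt{1-s^2}\,\omega$, where $\omega\perp u$ is a unit vector. Under $\gamma$, the variables $s$ and $\omega$ are independent. The density of $s$ is at most $\sqrt{d/(2\pi)}$, so $\mathbb P\{|s|\le w/\sqrt d\}\le w$. Also $\mathbb P\{1\le s\sqrt d\le2\}\ge1/10$ for large $d$.

Suppose the point with coordinates $(s_0,\omega)$ lies in $\Sigma(u,w)$ and within angle $\theta$ of some $z\in Z$. Let $s$ have the sign of $\langle z,u\rangle$, taking either sign if this is zero, and let $1\le|s|\sqrt d\le2$. Then $(s-s_0)\langle z,u\rangle\ge0$. The point $x$ with coordinates $(s,\omega)$ therefore satisfies, for large $d$,
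$$\langle z,x\rangle\ge\cos\theta-\frac4d>\cos\theta',\qquad\theta'=\theta+\frac5{d\sin\theta}.$$

So whenever the fiber over $\omega$ meets $\{\angle(x,Z)\le\theta\}\cap\Sigma(u,w)$, this set has fiber probability at most $w$, while $\{\angle(x,Z)<\theta'\}$ has fiber probability at least $1/10$. Integrating over $\omega$ and applying (17) gives
$$\gamma\big(\{\angle(x,Z)\le\theta\}\cap\Sigma(u,w)\big)\le10\,w\,V(\theta')\le10\,e^{5/(\theta\sin\theta)}\,w\,V(\theta).\qquad∎$$
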